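\documentclass[11pt]{article}
\usepackage[a4paper, total={6.5in, 10in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz,float}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}{Definition}

\newcommand{\rev}{\operatorname{rev}}
\newcommand{\simi}{\operatorname{sim}}
\newcommand{\lca}{\operatorname{lca}}

\title{Locally Optimal Hierarchical Clusterings via Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this note, we give a short proof of a theorem of Jowhari (2024): if no interchange operation improves a hierarchical clustering of $n$ objects with similarities $w$, then its Moseley--Wang revenue is at least $\frac{n-2}{3}\sum_{i<j}w(i,j)$.

The original proof consists of two nested inductions. We replace both by one averaging step. Averaging the similarities across each merge of the tree changes neither side of the inequality. After the averaging, a locally optimal tree merges a heaviest pair of every triple first, and so it earns at least a third of the weight of every triple.
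\end{abstract}

\section{Introduction}
A hierarchical clustering describes a data set by a family of nested clusters. The family is drawn as a rooted tree, called a HC tree, whose leaves are the objects and whose internal nodes each merge two clusters into one. Such a tree can be built bottom-up, built top-down, or obtained from another tree by a sequence of small improvements. This note concerns the quality of the trees found in the third way.

\subsection{Hierarchical clustering as an optimization problem}
The objects are the elements of $[n]=\{1,\dots,n\}$, and any two of them have a similarity $w(i,j)=w(j,i)\ge 0$.

\begin{definition}
A HC tree of order $n$ is a rooted, unordered tree with leaf set $[n]$ in which every internal node has exactly two children. The cluster of a node is the set of leaves in its subtree. An internal node merges the clusters of its two children.
\end{definition}

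For distinct leaves $i,j$ of a HC tree $T$, we write $\lca(i,j)$ for their lowest common ancestor and $T_{i,j}$ for the cluster of that node. Dasgupta \cite{Das16} proposed minimizing $\sum_{i<j}w(i,j)|T_{i,j}|$. Moseley and Wang \cite{MW17} studied the complementary problem of maximizing the revenue
\begin{equation}
\label{eq:rev}
\rev(T)=\sum_{i<j}w(i,j)\,(n-|T_{i,j}|),
\end{equation}
and proved the following guarantee.

\begin{fact}[\cite{MW17}]
\label{fact:MW}
Every tree $T$ produced by the average link algorithm satisfies $\rev(T)\ge\frac{n-2}{3}\sum_{i<j}w(i,j)$.
\end{fact}

No tree earns more than $(n-2)\sum_{i<j}w(i,j)$, so this is a $1/3$-approximation.

\subsection{Local search for hierarchical clustering}
Let $x$ be an internal node with parent $y$. Suppose that $x$ merges $A$ and $B$, and that $y$ merges $A\cup B$ and $C$. An \emph{interchange} on the edge $(x,y)$ swaps the subtree on $C$ with the subtree on $B$ or with the subtree on $A$ (Figure~\ref{fig:interchange}).

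\begin{figure}[H]
\centering
\begin{tikzpicture}[level distance=9mm, sibling distance=14mm]
\node at (0,0) {$y$} child {node {$x$} child {node {$A$}} child {node {$B$}}} child {node {$C$}};
\node at (4.5,0) {$y$} child {node {$x$} child {node {$A$}} child {node {$C$}}} child {node {$B$}};
\node at (9,0) {$y$} child {node {$x$} child {node {$C$}} child {node {$B$}}} child {node {$A$}};
\end{tikzpicture}
\caption{Part of a tree (left) and the results of the two interchanges on $(x,y)$.}
\label{fig:interchange}
\end{figure}

\begin{definition}
A HC tree is locally optimal if no single interchange increases its revenue.
\end{definition}

The main theorem of Jowhari \cite[Theorem 4]{Jow24} extends the bound of Fact~\ref{fact:MW} to all locally optimal trees. Its proof compares cost and revenue by induction on the tree. The inductive step needs a lower bound on the revenue gained when two subtrees are joined. That bound comes from a second induction, which has a strengthened hypothesis, multipliers depending on the cluster sizes, and a separate case for singletons.

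\paragraph{Our contributions.}
We prove the same theorem without either induction. The idea is to replace the similarity of each pair by the average similarity across the merge that joins the pair. The theorem then reduces to the fact that the largest of three numbers is at least their mean. The complete proof is in Section~\ref{sec:main} and uses no outside result.

Sections~\ref{sec:AL} and~\ref{sec:early} record two by-products, which are not needed for the theorem. The first is a proof of Fact~\ref{fact:MW}. The second is that greedy local search comes within a factor $1-\varepsilon$ of the guarantee in $O(n^3\log(1/\varepsilon))$ steps.

\subsection{Related Works}
The closest work is \cite{Jow24}, which contains the only earlier proof of the theorem that we know of. The formula for the effect of an interchange, derived again in (\ref{eq:gain}) below, comes from Observation 3 of that paper. Our Observation~\ref{obs:monotone} is also implicit there, as a rescaling of its inequalities (18) and (19). What we change is the passage from these local inequalities to the global bound. The proof of Fact~\ref{fact:MW} in \cite{MW17} compares each merged pair of clusters with all other clusters present at that time, a comparison that local optimality does not provide.

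The tools we combine are known. Wang and Wang \cite{WW18} write Dasgupta's cost as a sum over triples and study inputs for which some tree merges a heaviest pair of every triple first. Counting triples also underlies the analyses of the revenue in \cite{MW17,CCNY19}. Assigning to a pair the level at which it is merged is the cophenetic construction of Sokal and Rohlf \cite{SR62}. In the language of Cohen-Addad, Kanade, Mallmann-Trenn and Mathieu \cite{CKMM18}, we show that a locally optimal tree is a \emph{generating tree} for its own averaged similarities.

Local moves on hierarchies were studied before the revenue function was introduced. Kauchak and Dasgupta \cite{KD03} use them to improve a hierarchical $k$-means cost. Arslan and Koditschek \cite{AK14} use interchanges together with homogeneity and monotonicity conditions for linkage functions, including average linkage.

\section{Analyzing locally optimal trees}
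\label{sec:main}
For disjoint nonempty sets $A,B\subseteq[n]$, put
\[
w(A,B)=\sum_{i\in A,\,j\in B}w(i,j),\qquad \simi(A,B)=\frac{w(A,B)}{|A||B|}.
\]
If the node $x$ merges $A$ and $B$, let $h(x)=\simi(A,B)$. We call a tree \emph{monotone} if $h(x)\ge h(y)$ whenever $x$ is an internal node and $y$ is its parent.

\begin{observation}
\label{obs:monotone}
Every locally optimal tree is monotone.
\end{observation}

\begin{proof}
Take $x,y,A,B,C$ as on the left of Figure~\ref{fig:interchange}, and swap $B$ with $C$. The size $|T_{i,j}|$ drops by $|B|$ for the pairs between $A$ and $C$, grows by $|C|$ for the pairs between $A$ and $B$, and stays the same for all other pairs. So the revenue changes by
\begin{equation}
\label{eq:gain}
|B|\,w(A,C)-|C|\,w(A,B)=|A||B||C|\,\bigl(\simi(A,C)-h(x)\bigr).
\end{equation}
Local optimality gives $\simi(A,C)\le h(x)$, and by symmetry $\simi(B,C)\le h(x)$. Since $h(y)=\simi(A\cup B,C)$ is a weighted average of $\simi(A,C)$ and $\simi(B,C)$, we get $h(y)\le h(x)$.
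\end{proof}

We can now prove the main theorem.

\begin{theorem}
\label{thm:main}
Let $T$ be a HC tree of order $n$ that is locally optimal or, more generally, monotone. Then
\begin{equation}
\label{eq:main}
\rev(T)\ge\frac{n-2}{3}\sum_{i<j}w(i,j).
\end{equation}
\end{theorem}

\begin{proof}
Let $\bar w(i,j)=h(\lca(i,j))$. If a node merges $A$ and $B$, then the pairs having this node as their lowest common ancestor are those between $A$ and $B$. They have the same total weight under $\bar w$ as under $w$, and they all have the same coefficient $n-|A|-|B|$ in (\ref{eq:rev}). Hence replacing $w$ by $\bar w$ changes neither side of (\ref{eq:main}).

Since $T$ is binary, every set of three leaves has exactly one pair $\{i,j\}$ that is \emph{merged first}, meaning that the third leaf $k$ is outside $T_{i,j}$. The node $\lca(i,k)=\lca(j,k)$ is then an ancestor of $\lca(i,j)$. By monotonicity, $\bar w(i,j)$ is the largest of the three weights, so
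\begin{equation}
\label{eq:triple}
\bar w(i,j)\ge\frac{\bar w(i,j)+\bar w(i,k)+\bar w(j,k)}{3}.
\end{equation}
Sum (\ref{eq:triple}) over all triples. A pair $\{i,j\}$ is merged first in $n-|T_{i,j}|$ triples and belongs to $n-2$ triples. The sum therefore reads
\[
\sum_{i<j}\bar w(i,j)\,(n-|T_{i,j}|)\ge\frac{n-2}{3}\sum_{i<j}\bar w(i,j),
\]
which is (\ref{eq:main}).
\end{proof}

The proof does not use the sign of $w$, and it gives equality when $w$ is constant. The averaging is essential to the argument, because (\ref{eq:triple}) can fail for $w$ itself. For example, let $w(1,2)=1$, $w(1,3)=w(2,3)=w(3,4)=2$ and $w(1,4)=w(2,4)=0$. By (\ref{eq:gain}), the tree whose root merges $\{1,2\}$ and $\{3,4\}$ is locally optimal. Yet in the triple $\{1,2,3\}$, the pair merged first carries only a fifth of the weight.

\section{Average link trees are monotone}
\label{sec:AL}
The average link algorithm starts from singletons and repeatedly merges two current clusters $A,B$ for which $\simi(A,B)$ is largest. Fact~\ref{fact:MW} follows from Theorem~\ref{thm:main} and the following classical property.

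\begin{lemma}
Every tree produced by the average link algorithm is monotone.
\end{lemma}

\begin{proof}
When $A$ and $B$ are merged, each new value $\simi(A\cup B,C)$ is a weighted average of two old values. So the largest similarity between current clusters never increases. A parent $y$ is created after its child $x$, and hence $h(y)\le h(x)$.
\end{proof}

\section{Stopping the local search early}
\label{sec:early}
The same count applies to trees that are not yet locally optimal. Let $n\ge3$, and write $R=\frac{n-2}{3}\sum_{i<j}w(i,j)$.

\begin{lemma}
\label{lem:approx}
Let $g\ge0$. If no interchange increases $\rev(T)$ by more than $g$, then $R-\rev(T)\le gn^3/12$.
\end{lemma}

\begin{proof}
For any tree, $R-\rev(T)$ is the sum over all triples of the right side of (\ref{eq:triple}) minus the left side. That difference is $\frac23(\bar w(i,k)-\bar w(i,j))$. Write $\bar w(i,k)-\bar w(i,j)$ as the sum of $h(y)-h(x)$ over the edges $(x,y)$ on the path from $\lca(i,j)$ up to $\lca(i,k)$. An edge $(x,y)$ is on this path exactly when $i$ and $j$ are in the cluster of $x$ and $k$ is not. If that cluster has size $m_x$, this happens for $\binom{m_x}{2}(n-m_x)$ triples. Thus
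\begin{equation}
\label{eq:exact}
R-\rev(T)=\frac13\sum_{(x,y)}m_x(m_x-1)(n-m_x)\bigl(h(y)-h(x)\bigr),
\end{equation}
where $x$ runs over the $n-2$ internal nodes other than the root, and $y$ is the parent of $x$.

By (\ref{eq:gain}) and symmetry, $\simi(A,C)$ and $\simi(B,C)$ are at most $h(x)+g/(|A||B||C|)$, and so is their weighted average $h(y)$. As $|A||B|\ge m_x-1$, each term of the sum in (\ref{eq:exact}) is at most $g\,m_x(n-m_x)\le gn^2/4$.
\end{proof}

Greedy local search always performs an interchange of largest gain. While $R-\rev(T)$ is positive, Lemma~\ref{lem:approx} shows that each step removes at least a $12/n^3$ fraction of it. Initially this difference is at most $R$, because $w\ge0$. So for $0<\varepsilon<1$ and any starting tree, the revenue reaches $(1-\varepsilon)R$ within $\lceil\frac{n^3}{12}\ln\frac1\varepsilon\rceil$ steps.

\section{Concluding Remarks}
We have shown that the guarantee for locally optimal trees and the guarantee for average link follow from one property: the average similarity across a merge does not increase towards the root. We close with two questions.

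\begin{itemize}
\item Jowhari \cite{Jow24} asks whether greedy local search reaches a local optimum in polynomial time. Section~\ref{sec:early} bounds only the time needed to approach the guarantee, and does not settle this.
\item Monotonicity uses only a weighted average of the two local optimality conditions on each edge. Are there natural classes of inputs on which the two conditions together give a better guarantee than monotonicity does?
\end{itemize}

\end{document}
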